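# Rate-Distortion Function of the Stochastic Block Model Beyond the Linear Term, with a Sharp Threshold for Symmetric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamming rate-distortion function of an $n$-node stochastic block model (SBM) is known to be within $O(n)$ of the rate-distortion function conditioned on the community labels. We determine the difference, including its constant term, up to a remainder $O(ne^{-cd})$, where $d$ is the scale of the degrees. We assume a fixed label distribution, a fixed connectivity matrix multiplied by a density factor, and a fixed positive relative distortion at which the conditional rate is positive. For dense graphs the remainder is exponentially small in $n$. For $1\ll d\ll n$ we find its exact exponent in two families. If the rows of the connectivity matrix are ordered, the remainder either vanishes or is governed by a Chernoff–Hellinger divergence. If the model has equal expected degrees and two connection strengths $a>b>0$, as the symmetric SBM does, the exponent is proportional to $\min\{(\sqrt a-\sqrt b)^2,\ a-u+u\log(u/a)\}$, where $u$ is the reverse water-filling level. At logarithmic degree this gives a sharp threshold for our formula to be accurate to $o(1)$. The threshold is that of exact community recovery at low distortion and is strictly more demanding at high distortion.

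## I. Introduction

Large networks are expensive to store and transmit, and many applications tolerate a few wrong edges. Rate-distortion theory measures how many bits this tolerance saves. We study the question for the stochastic block model (SBM), in which hidden community labels determine the edge probabilities.

Lossless compression of the SBM has been studied extensively. Abbe [2] examined how clusters affect the entropy, Bhatt et al. [3] constructed universal compressors, and Han et al. [4] treated structural entropy. The information that the graph carries about its labels was computed for two symmetric communities by Deshpande, Abbe and Montanari [5] at diverging degree, and was studied by Abbe et al. [6] at bounded degree.

For lossy compression, the closest work is that of Wafula, Vippathalla, Coon and Badiu [1]. They obtained the conditional rate-distortion function by reverse water-filling. Using Gray's inequality [7], they deduced the unconditional function up to $O(n)$. Later papers treat spatial networks [8], [9], piecewise Hölder graphons [10] and perception constraints [11]. We know of no published improvement of the $O(n)$ error for the SBM.

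A separate literature concerns recovery of the labels. The exact recovery threshold was found in [12], [13] for two symmetric communities, and by Abbe and Sandon [14] in general, in terms of the Chernoff–Hellinger (CH) divergence. Optimal misclassification exponents were obtained in [15], [16].

We sharpen the main theorem of [1] at the positive distortions where the conditional rate is positive. The label distribution, the shape of the connectivity matrix and the relative distortion are fixed, and the degrees have order $d$.

- Theorem 1 replaces the $O(n)$ error by an explicit linear term, an explicit constant and a remainder $O(ne^{-cd})$. It covers dense and sparse graphs.
- Theorem 2 shows that, for $1\ll d\ll n$, the remainder is $ne^{-\Theta(d)}$ unless the linear term vanishes. For models with ordered rows, it identifies the exponent as a CH divergence.
- Theorem 3 finds the exact exponent, again for $1\ll d\ll n$, for models with equal expected degrees and two positive connection strengths. At high distortion the remainder comes from nodes whose labels can be recovered from the graph but are better omitted from its description. This produces a new threshold at logarithmic degree.

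Our converse bounds start from the classical dual form of the rate-distortion function [17], [18]. The idea that single atypical nodes determine the exponent comes from [12]–[16].

## II. Preliminaries

Graphs are simple and undirected on $[n]$, and $N=\binom n2$. We write $g_{vw}$ for an edge indicator, $e_g(T)$ for the number of edges inside $T\subseteq[n]$, and $d_H$ for the Hamming distance between graphs or between labellings. Logarithms are natural, $h$ is the binary entropy, $\mathrm{kl}$ is the binary relative entropy, and
$$z_+=\max\{z,0\},\qquad \psi(z,a)=z\log(z/a)-z+a .$$
Positive constants $c,C$ may change from line to line. They depend only on parameters that are held fixed.

### A. Stochastic Block Model (SBM)

Let $p$ be a distribution on $[k]$ with positive entries, and let $W\in[0,1]^{k\times k}$ be symmetric. In $(X,G)\sim\mathrm{SBM}(n,p,W)$ the labels $X_v$ are i.i.d. with law $p$. Given $X=x$, the edges are independent with probabilities $W_{x_vx_w}$. We denote this conditional law by $P_x$ and put $p(x)=\prod_v p_{x_v}$.

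For asymptotic statements we take $W=\rho A$ with $p$ and $A$ fixed and $0<\rho\le1$, and we set $d=n\rho$. The exponent results concern the regime
$$d\to\infty,\qquad \rho\to0. \tag{1}$$
In this regime $e^{-cn}=e^{-\omega(d)}$. If $t=\Theta(d)$ and $\rho m=(1+o(1))t$, Stirling's formula gives
$$\mathbb P\big(\mathrm{Bin}(m,\rho a)=y\big)=\exp\big(-t\,\psi(y/t,a)+o(d)\big), \tag{2}$$
uniformly for integers $0\le y\le Ct$ and for $a$ in a compact subset of $(0,\infty)$.

A labelling is *balanced* if the frequency of each label is within $\epsilon_0$ of its probability. By Hoeffding's inequality this fails with probability at most $2ke^{-2\epsilon_0^2n}$. In the proof of Theorem 1, $\epsilon_0$ is a small constant. Under (1) we take $\epsilon_0=\rho^{1/4}$, so the failure probability is $e^{-\omega(d)}$.

**Lemma 1.** *Let $B$ be a symmetric $k\times k$ matrix with distinct rows, and let $\Gamma'$ be the group of permutations $\sigma$ with $B_{\sigma l,\sigma m}=B_{lm}$ for all $l,m$. Let $\operatorname{dis}(x,x')$ count the pairs $\{v,w\}$ with $B_{x_vx_w}\ne B_{x'_vx'_w}$. Suppose that every label occurs at least $\alpha n\ge2k$ times in $x$. Then for each $x'$ there is $\sigma\in\Gamma'$ with*
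$$\operatorname{dis}(x,x')\ge c_0\,n\,d_H(x',\sigma x),\qquad c_0=\big(\alpha/(2k)\big)^2 .$$

*Proof.* For each $l$, choose $\sigma l$ so that $U_l=\{v:x_v=l,\ x'_v=\sigma l\}$ has at least $\alpha n/k$ elements. If $B_{\sigma l,\sigma m}\ne B_{lm}$ for some $l,m$, then $\operatorname{dis}(x,x')\ge c_0n^2$ and the identity permutation works.

Otherwise $\sigma$ is injective, because the rows are distinct, and so $\sigma\in\Gamma'$. If $x'_v\ne\sigma x_v$, some $m$ satisfies $B_{x'_v,\sigma m}\neq B_{x_vm}$, and every pair joining $v$ to $U_m$ is counted. Such a $v$ lies in no $U_l$, so no pair is counted twice. ∎

### B. Rate-Distortion Theory

Let $R_G(D)$ be the minimum of $I(G;\hat G)$ subject to $\mathbb E\,d_H(G,\hat G)\le D$. Let $R_{G|X}(D)$ be the minimum of $I(G;\hat G\mid X)$ under the same constraint, where $\hat G$ may also depend on $X$. For a water level $0<\mu<1/2$, put
$$\delta_{lm}=\min\{W_{lm},1-W_{lm},\mu\},\qquad D_\mu=N\sum_{l,m}p_lp_m\delta_{lm}.$$
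Every $D>0$ with $R_{G|X}(D)>0$ has this form. Theorem 1 of [1] states that
$$R_{G|X}(D_\mu)=N\sum_{l,m}p_lp_m\big[h(W_{lm})-h(\delta_{lm})\big],\qquad R_G(D_\mu)=R_{G|X}(D_\mu)+O(n). \tag{3}$$

For $0<\nu\le1/2$, let $K_\nu(g|\hat g)$ be the channel that flips each pair independently with probability $\nu$, and put $\beta_\nu=\log\frac{1-\nu}{\nu}$. Let $\mathcal M_\nu$ be the set of mixtures of the laws $K_\nu(\cdot|\hat g)$. It contains every mixture of laws with independent edges whose probabilities lie in $[\nu,1-\nu]$. The standard Lagrangian representation [17], [18] states that, for $D>0$, we have $R_G(D)=\max_{0<\nu\le1/2}F(\nu)$, where
$$\begin{aligned}F(\nu)&=\min_{P_{\hat G|G}}\big\{I(G;\hat G)+\beta_\nu(\mathbb E\,d_H(G,\hat G)-D)\big\}\\&=N\log(1-\nu)-\beta_\nu D+\min_{M\in\mathcal M_\nu}\mathbb E[-\log M(G)].\end{aligned} \tag{4}$$
The first line shows that $F$ is concave in $\beta_\nu$. We always use (4) with $D=D_\mu$.

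## III. Rate Distortion Function of the SBM

Define the *clipped* matrix $\tilde W$ and the *reconstruction* matrix $W^*$ by
$$\tilde W_{lm}=\min\{\max\{W_{lm},\mu\},1-\mu\},\qquad W^*_{lm}=\frac{\tilde W_{lm}-\mu}{1-2\mu}.$$
Let $\tilde G$ and $G^*$ be SBM graphs with these matrices and with labels $X$. Write $\tilde P_x$ for the conditional law of $\tilde G$.

Two communities belong to the same *class* if their rows in $\tilde W$ agree. Let $\bar X$ be the labelling by classes and $\bar p$ the class distribution. The matrix $\tilde W$ induces a matrix on the classes with distinct rows. Let $\Gamma'$ be the group of class permutations that preserve this matrix, and let $\Gamma\subseteq\Gamma'$ consist of those that also preserve $\bar p$.

**Scaling assumption.** The parameters $p$, $A$ and $u>0$ are fixed, $W=\rho A$, and $\mu=\rho u<1/2$. Either $\rho=1$, or all entries of $W$ are at most $1/2$.

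In each case $\tilde W=\rho\tilde A$ for a fixed matrix $\tilde A$. In the second case $\tilde A_{lm}=\max\{A_{lm},u\}$.

**Theorem 1 (RDF of the SBM).**

1. *For all $n\ge2$, $p$, $W$ and $0<\mu<1/2$,*
$$I(X;\tilde G)\le R_G(D_\mu)-R_{G|X}(D_\mu)\le I(X;G^*). \tag{5}$$
2. *Define the remainder $\mathcal E_n$ by*
$$R_G(D_\mu)=\binom n2\sum_{l,m}p_lp_m\big[h(W_{lm})-h(\delta_{lm})\big]+nH(\bar p)-\log|\Gamma|-\mathcal E_n . \tag{6}$$
*Under the scaling assumption, $|\mathcal E_n|\le Cne^{-cd}$, where $c,C>0$ depend only on $p,A,u$.*

*Proof.* See Section IV-A. ∎

For fixed $W$ and $\mu$, the $O(n)$ error in (3) thus becomes $O(e^{-cn})$. At bounded degree, the error per node is exponentially small in the degree. If there is only one class, (5) gives $\mathcal E_n=0$.

When there are several classes, the CH divergence [14] of the clipped model is
$$J_{\rm CH}=\min_{l,l'}\ \max_{0\le\theta\le1}\ \sum_m p_m\Big[(1-\theta)\tilde A_{lm}+\theta\tilde A_{l'm}-\tilde A_{lm}^{1-\theta}\tilde A_{l'm}^{\theta}\Big], \tag{7}$$
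where $l,l'$ range over communities in different classes.

**Theorem 2 (Order of the remainder).** *Suppose that the scaling assumption and (1) hold and that there are at least two classes. Then, for large $n$,*
$$ne^{-Cd}\le\mathcal E_n\le ne^{-(J_{\rm CH}-o(1))d}. \tag{8}$$
*Suppose further that some minimizing pair $(l,l')$ in (7) has $A_{lm}\ge u$ whenever $\tilde A_{lm}\ne\tilde A_{l'm}$. Then $\mathcal E_n=ne^{-(J_{\rm CH}+o(1))d}$.*

*Proof.* See Section IV-B. ∎

The extra condition holds whenever $u\le\min_{l,m}A_{lm}$. It also holds for every $u$ if the rows of $A$ are totally ordered entrywise, since we may take $l$ to index the larger row. This includes rank-one matrices and the planted dense subgraph model.

The exponent $J_{\rm CH}$ is not correct for all models. Call a model *regular two-level* if $k\ge2$, the entries of $A$ take two values $a>b>0$, the rows are distinct, and $\sum_mp_mA_{lm}$ does not depend on $l$. For $l\neq l'$, put
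$$\mathcal C_{ll'}=\{m:A_{lm}=a,\ A_{l'm}=b\},\qquad q_{ll'}=\sum_{m\in\mathcal C_{ll'}}p_m,\qquad q=\min_{l\ne l'}q_{ll'}.$$
The assumptions give $q_{ll'}=q_{l'l}>0$. The symmetric SBM with $k$ equally likely communities is an example with $q=1/k$, whether it is assortative or disassortative. For $u<a$, every community is its own class, and $\Gamma$ preserves $A$.

**Theorem 3 (Exact exponent for regular two-level models).** *For a regular two-level model with fixed $0<u<a$, in the regime (1),*
$$\mathcal E_n=ne^{-(J+o(1))d},\qquad J=q\,\min\Big\{(\sqrt a-\sqrt b)^2,\ a-u+u\log\frac ua\Big\}. \tag{9}$$

*Proof.* See Section IV-C. ∎

Setting $d=\log n$ gives the following threshold.

**Corollary 1.** *In the setting of Theorem 3, let $\rho=(\log n)/n$. If $J>1$, then*
$$R_G(D_\mu)=R_{G|X}(D_\mu)+nH(p)-\log|\Gamma|+o(1).$$
*If $J<1$, then $R_G(D_\mu)$ is smaller than this expression by $n^{1-J+o(1)}$.*

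**Remark 1.** The function $\psi(z,a)+\psi(z,b)$ has its unique minimum $(\sqrt a-\sqrt b)^2$ at $z=\sqrt{ab}$. Hence $\psi(b,a)>(\sqrt a-\sqrt b)^2>\psi(\sqrt{ab},a)$. Since $\psi(\cdot,a)$ decreases on $(0,a)$, the minimum in (9) passes from the first term to the second at a single level in $(b,\sqrt{ab})$. Below this level, $J>1$ is the exact recovery condition of [12]–[14]. Above it, $J>1$ is strictly stronger.

For example, with two symmetric communities and $(a,b)=(9,1)$, exact recovery is possible, but the remainder diverges once $u$ exceeds approximately $3.71$. Also, $J>J_{\rm CH}=q(\sqrt a-\sqrt u)^2$ for all $b<u<a$.

**Remark 2.** Let $R$ be $R_G(D)$ measured in bits. By Shannon's converse and Li and El Gamal [20, Theorem 2], the least expected length of a prefix code with expected distortion at most $D$ lies between $R$ and $R+\log_2(R+1)+6$, if the encoder may randomize. The polynomial saving in Corollary 1 is therefore a saving in actual code length.

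## IV. Proofs of Theorem 1, Theorem 2 and Theorem 3

In each proof we first bound the rate from below, which bounds $\mathcal E_n$ from above. We then prove achievability.

### A. Proof of Theorem 1

For communities $l,m$, the quantity
$$\log(1-\mu)-\beta_\mu\delta_{lm}-W_{lm}\log\tilde W_{lm}-(1-W_{lm})\log(1-\tilde W_{lm})$$
equals $0$ if the entry is clipped and $h(W_{lm})-h(\mu)$ otherwise. In both cases it equals $h(W_{lm})-h(\delta_{lm})$. Summing over pairs and using (3) and (4), we obtain
$$R_G(D_\mu)\ge F(\mu)=R_{G|X}(D_\mu)+\min_{M\in\mathcal M_\mu}\mathbb E\log\frac{\tilde P_X(G)}{M(G)}. \tag{10}$$

Fix $x$ and $\hat g$. The ratio $K_\mu(g|\hat g)/\tilde P_x(g)$ is a product over pairs. At a pair with $W_{x_vx_w}<\mu$, its factor is $1$ if $\hat g_{vw}=0$ and $e^{\beta_\mu(2g_{vw}-1)}$ otherwise. The ratio is therefore nondecreasing in $g_{vw}$. Likewise, it is nonincreasing at pairs with $W_{x_vx_w}>1-\mu$.

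Taking mixtures and logarithms preserves these properties. Consequently, moving the edge probabilities from $W$ to $\tilde W$, one pair at a time, cannot decrease the expectation of $\log(M/\tilde P_x)$. Thus
$$\mathbb E\log\frac{\tilde P_X(G)}{M(G)}\ge\mathbb E\log\frac{\tilde P_X(\tilde G)}{M(\tilde G)}=I(X;\tilde G)+\mathrm{KL}(P_{\tilde G}\|M).$$
This proves the lower bound in (5). It also shows that $F(\mu)\ge R_{G|X}(D_\mu)$.

**Achievability.** We use the test channel of [1]. Given $X$, draw $G^*$ and flip each pair independently with probability $\delta_{X_vX_w}$. The result has conditional law $P_X$, so we may call it $G$. The expected distortion is $D_\mu$, and
$$R_G(D_\mu)\le I(X,G;G^*)=I(X;G^*)+R_{G|X}(D_\mu).$$

**Evaluation of the bounds.** The graphs $\tilde G$ and $G^*$ depend on $X$ only through $\bar X$. Hence (5) becomes
$$H(\bar X|G^*)-\log|\Gamma|\le\mathcal E_n\le H(\bar X|\tilde G)-\log|\Gamma|. \tag{11}$$
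In particular $|\mathcal E_n|\le Cn$, so we may assume that $d$, and hence $n$, is large.

Given $G^*$ and the $\Gamma$-orbit of $\bar X$, the labelling $\bar X$ is uniform on that orbit. The orbit has $|\Gamma|$ elements whenever every class occurs. Thus $\mathcal E_n\ge-Ce^{-cn}$.

For the other direction, let $x,x'$ denote class labellings, and let $\tilde{\mathbb E}_x$ be expectation under $\tilde P_x$. Then
$$H(\bar X|\tilde G)=\sum_x\bar p(x)\,\tilde{\mathbb E}_x\log\sum_{x'}r_{x'},\qquad r_{x'}=\frac{\bar p(x')\tilde P_{x'}}{\bar p(x)\tilde P_x}. \tag{12}$$
By Jensen's inequality each expectation is at most $\log(1/\bar p(x))\le Cn$. Unbalanced labellings therefore contribute at most $Cne^{-2\epsilon_0^2n}$.

Fix a balanced $x$. By Lemma 1, applied to the class matrix, the sets
$$\mathcal N_\sigma=\{x':\operatorname{dis}(x,x')\ge c_0n\,d_H(x',\sigma x)\},\qquad\sigma\in\Gamma',$$
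cover all labellings. Each pair counted by $\operatorname{dis}$ contributes a factor of at most $1-c\rho$ to $\sum_g(\tilde P_x(g)\tilde P_{x'}(g))^{1/2}$. So, for $x'\in\mathcal N_\sigma$,
$$\tilde{\mathbb E}_x\sqrt{r_{x'}}\le\sqrt{\bar p(\sigma x)/\bar p(x)}\;\big(Ce^{-cd}\big)^{d_H(x',\sigma x)}. \tag{13}$$
If $\sigma\notin\Gamma$, then $\sum_l\bar p_l\log(\bar p_{\sigma l}/\bar p_l)<0$. For small $\epsilon_0$, the first factor in (13) is then at most $e^{-cn}$.

For $\sigma\in\Gamma$ we have $\mathcal N_\sigma=\sigma\mathcal N_{\rm id}$ and $r_{\sigma x'}=r_{x'}$. Therefore
$$\sum_{x'}r_{x'}\le|\Gamma|\sum_{x'\in\mathcal N}r_{x'},\qquad \mathcal N=\mathcal N_{\rm id}\cup\bigcup_{\sigma\in\Gamma'\setminus\Gamma}\mathcal N_\sigma. \tag{14}$$
Using $\sum r_{x'}\le(\sum\sqrt{r_{x'}})^2$, Jensen's inequality and (13), we get
$$\tilde{\mathbb E}_x\log\sum_{x'\in\mathcal N}r_{x'}\le2\log\big[(1+Ce^{-cn})(1+Ce^{-cd})^n\big]\le Cne^{-cd}.$$
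Together with (11), (12) and $d\le n$, this completes the proof. ∎

### B. Proof of Theorem 2

We refine the last estimate, now with $\epsilon_0=\rho^{1/4}$. The result is an entropy counterpart of the misclassification bounds in [14]–[16].

Fix a balanced class labelling $x$ and a constant $\gamma>0$. Let $\Sigma_1\ge1$ be the sum of $r_{x'}$ over $d_H(x',x)\le\gamma n$, and let $\Sigma_2$ be the sum over the rest of $\mathcal N$. Then
$$\log(\Sigma_1+\Sigma_2)\le\log\Sigma_1+\sqrt{\Sigma_2},$$
and (13) gives $\tilde{\mathbb E}_x\sqrt{\Sigma_2}\le e^{-cn}$ for large $n$.

For a class $j\ne x_v$, let $\Lambda_{v,j}=\tilde P_{x'}/\tilde P_x$, where $x'$ is $x$ with the label of $v$ changed to $j$. Let $\theta_{v,j}\in(0,1)$ be the maximizer in (7) for the pair $(x_v,j)$. Multiplying over the pairs at $v$ gives
$$\epsilon_n:=\max_{v,j}\tilde{\mathbb E}_x\Lambda_{v,j}^{\theta_{v,j}}\le e^{-J_{\rm CH}d+o(d)}.$$
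Put $f=\exp\big(-\sum_{v,j}(\log\Lambda_{v,j})_+\big)$. Since $(\log z)_+\le z^\theta/\theta$, we have $-\tilde{\mathbb E}_x\log f\le Cn\epsilon_n$.

Suppose $x'$ differs from $x$ exactly on $T$. Then
$$f\,\frac{\tilde P_{x'}}{\tilde P_x}\le\frac{\tilde P_{x'}}{\tilde P_x}\prod_{v\in T}\Lambda_{v,x'_v}^{\theta_{v,x'_v}-1}.$$
The expectation of the right side factorizes over pairs. A pair joining $v\in T$ to $T^c$ gives the same factor as in $\tilde{\mathbb E}_x\Lambda_{v,x'_v}^{\theta_{v,x'_v}}$. A pair inside $T$ gives $1+O(\rho)$ in each of these expectations. Hence
$$\tilde{\mathbb E}_x[fr_{x'}]\le\big(Ce^{C\rho|T|}\epsilon_n\big)^{|T|},$$
with $C$ independent of $\gamma$. By Jensen's inequality,
$$\tilde{\mathbb E}_x\log\Sigma_1\le\log\tilde{\mathbb E}_x[f\Sigma_1]-\tilde{\mathbb E}_x\log f\le Cne^{C\gamma d}\epsilon_n.$$
As $\gamma$ is arbitrary, (11), (12) and (14) give the upper bound in (8).

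**Achievability.** The next two lemmas also serve for Theorem 3. The first converts an output law into a bound on $\mathcal E_n$. Note that having two classes implies $u<\max_{l,m}A_{lm}$.

**Lemma 2.** *There is a sequence $u_n\to u$ with the following property. Let $A'$ be $A$ with every entry at most $u$ replaced by $u_n$, and let $P'_x$ be the conditional law with matrix $\rho A'$. For large $n$ and all $M\in\mathcal M_{\rho u_n}$,*
$$\mathcal E_n+\log|\Gamma|\ge\mathbb E\log\frac{M(G)}{\bar p(\bar X)P'_X(G)}.$$

*Proof.* Let $u'>0$ be smaller than every entry of $A$ that exceeds $u$. Put $\nu=\rho u'$ and define $P'_x$ using $u'$. Repeat the computation leading to (10), with $\nu$ and $P'_x$. An entry $W_{lm}\le\mu$ contributes $0$. An entry $W_{lm}>\mu$ contributes $h(W_{lm})-h(\mu)-\mathrm{kl}(\mu\|\nu)$. So, for all $M\in\mathcal M_\nu$,
$$F(\nu)\le R_{G|X}(D_\mu)-N\,\mathbb P(A_{X_1X_2}>u)\,\mathrm{kl}(\mu\|\nu)+\mathbb E\log\frac{P'_X(G)}{M(G)}. \tag{15}$$

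Take $u'=u\pm\eta$ for a small fixed $\eta>0$, and $M=\sum_xp(x)P'_x$. The subtracted term is $\Theta(nd)$, and the last term is at most $n\log k$. Thus $F(\nu)<R_{G|X}(D_\mu)\le F(\mu)$ for large $n$. By concavity, a maximizer $\rho u_n$ of $F$ satisfies $|u_n-u|<\eta$. Hence $u_n\to u$. Now apply (15) at this maximizer and drop the subtracted term. ∎

For large $n$, two entries of $A'$ agree exactly when the corresponding entries of $\tilde A$ do. So $P'_x$ depends only on the class labelling and is invariant under $\Gamma$.

Let $S$ be the set of the last $\lfloor n/2\rfloor$ nodes. Choose a set $\mathcal L$ of classes, weights $\alpha_l>0$ for $l\in\mathcal L$, and a *target* label outside $\mathcal L$. The target may be a new label. In that case we extend $A'$ symmetrically, using values that already occur in $A'$.

For a class labelling $x$, put $S_x=\{v\in S:x_v\in\mathcal L\}$. For $T\subseteq S_x$, let $x^T$ be $x$ with the target label on $T$. Define
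$$\Lambda_T=\frac{P'_{x^T}(g)}{P'_x(g)},\qquad Z(x,g)=\sum_{T\subseteq S_x}\Lambda_T\prod_{v\in T}\alpha_{x_v}.$$
Finally, set $\lambda_v=\min\{\alpha_{x_v}\Lambda_{\{v\}},d^{-2}\}$ for $v\in S_x$, and $\lambda_v=0$ otherwise.

**Lemma 3.** *At $(x,g)=(\bar X,G)$, and uniformly in the weights, $\mathbb E\log Z\ge(1-O(1/d))\sum_{v\in S}\mathbb E\lambda_v$.*

*Proof.* The quantities $\Lambda_T$ and $\prod_{v\in T}\Lambda_{\{v\}}$ differ only through pairs inside $T$. Each such pair changes the logarithm by at most $C(g_{vw}+\rho)$. Therefore
$$Z\ge\sum_{T\subseteq S_x}\exp\Big(-C\sum_{\{v,w\}\subseteq T}(g_{vw}+\rho)\Big)\prod_{v\in T}\lambda_v.$$
Apply Jensen's inequality to the random set that contains each $v$ independently with probability $\lambda_v/(1+\lambda_v)$. This gives
$$\log Z\ge\sum_v\log(1+\lambda_v)-C\sum_{v<w}\lambda_v\lambda_w(g_{vw}+\rho).$$
Changing $g_{vw}$ changes $\lambda_v$ by a bounded factor, so $\mathbb E[\lambda_vG_{vw}]\le C\rho\,\mathbb E\lambda_v$. Since $\lambda_w\le d^{-2}$, the second sum has mean at most $Cd^{-1}\sum_v\mathbb E\lambda_v$. Also $\log(1+\lambda_v)\ge(1-d^{-2})\lambda_v$. ∎

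Take communities $l,l'$ in different classes $\bar l,\bar l'$. Let $\mathcal L=\{\bar l\}$, with target $\bar l'$ and weight $\bar p_{\bar l'}/\bar p_{\bar l}$, and let $M=\sum_x\bar p(x)P'_x$.

The terms $x^T$ in this mixture show that $M/(\bar p(x)P'_x)\ge Z$. With probability $1-O(e^{-cn})$, every class occurs outside $S$. In that case the labellings $\sigma(x^T)$, for $\sigma\in\Gamma$ and $T\subseteq S_x$, are all distinct, and the bound improves to $|\Gamma|Z$. Lemmas 2 and 3 therefore give, for any $v\in S$,
$$\mathcal E_n\ge(1-o(1))\,|S|\,\mathbb E\lambda_v-Ce^{-cn}.$$
With probability at least $e^{-Cd}$, node $v$ has label $l$ and is isolated, and then $\lambda_v\ge e^{-Cd}$. This proves the lower bound in (8).

For a sharper bound, put $\mathcal D=\{m:\tilde A_{lm}\ne\tilde A_{l'm}\}$. Suppose that $A_{lm}>0$ on $\mathcal D$, and that numbers $z_m>0$ satisfy
$$\sum_{m\in\mathcal D}p_m\psi(z_m,\tilde A_{lm})=\sum_{m\in\mathcal D}p_m\psi(z_m,\tilde A_{l'm}). \tag{16}$$
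Consider the event that $X$ is balanced, $X_v=l$, and $v$ has $\lfloor p_mz_md\rfloor$ neighbours in community $m$ for each $m\in\mathcal D$. On this event, (2) and (16) give $\Lambda_{\{v\}}=e^{o(d)}$. Evaluating its probability by (2), we obtain
$$\mathcal E_n\ge n\exp\Big(-d\sum_{m\in\mathcal D}p_m\psi(z_m,A_{lm})-o(d)\Big). \tag{17}$$

Now take the minimizing pair in the theorem, its maximizer $\theta$, and $z_m=\tilde A_{lm}^{1-\theta}\tilde A_{l'm}^\theta$. Condition (16) says that the derivative in $\theta$ vanishes in (7). The average of the two sides of (16), with weights $1-\theta$ and $\theta$, is $J_{\rm CH}$. Both sides therefore equal $J_{\rm CH}$. Since $A_{lm}=\tilde A_{lm}$ on $\mathcal D$, (17) completes the proof. ∎

### C. Proof of Theorem 3

If $u\le b$, then $J=J_{\rm CH}=q(\sqrt a-\sqrt b)^2$ by Remark 1, and Theorem 2 applies. Assume from now on that $b<u<a$ and that $n$ is large. We bound (10) directly, by penalizing nodes whose labels are not clearly visible.

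Call a pair *high* under $x$ if its entry in $A$ is $a$, and *low* otherwise. For a fixed graph $\hat g$, define the product measure
$$B_x(g)=K_\mu(g|\hat g)\,P_x(g)/\tilde P_x(g).$$
Its factors are as follows.

- A high pair carries the law given by $K_\mu$.
- A low pair absent from $\hat g$ carries the law $\mathrm{Bernoulli}(\rho b)$.
- A low pair present in $\hat g$ has weight $(1-\mu)b/u$ at $1$ and $\mu(1-\rho b)/(1-\mu)$ at $0$. Its total mass is at most a fixed $\kappa<1$.

In particular, every factor has mass at most one.

Fix $\eta\in(0,1]$ and put $t_{ll'}=q_{ll'}d$. Given $x$, $g$ and a node $v$, let $y_{ll'}$ count the neighbours of $v$ with labels in $\mathcal C_{ll'}$. The *deficiency* of $v$ for the label $l$ is
$$\Delta_v(l;x,g)=\max_{l'\ne l}\big(\max\{y_{l'l},\,ut_{ll'}\}+\eta t_{ll'}-y_{ll'}\big)_+ .$$
It changes by at most one when a pair at $v$ is flipped.

Given $X_v=l$, each other node independently contributes to $y_{ll'}$ with probability $q_{ll'}\rho a$, or to $y_{l'l}$ with probability $q_{ll'}\rho b$. Write $t=t_{ll'}$ and use $z_+\le e^{\theta z}/\theta$, first with $e^\theta=\sqrt{a/b}$ and then with $e^\theta=a/u$. This gives
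$$\mathbb E(y_{l'l}+\eta t-y_{ll'})_+\le Ce^{-t(\sqrt a-\sqrt b)^2+\theta\eta t},\qquad \mathbb E(ut+\eta t-y_{ll'})_+\le Ce^{-t\psi(u,a)+\theta\eta t}.$$
Since $qd\le t\le d$, it follows that
$$\mathbb E\Delta_v(X_v;X,G)\le Ce^{-(J-\eta\log(a/b))d}. \tag{18}$$

Choose $z_1\ge u$ with $q(z_1\log(u/b)-2u)\ge4J$, and put $L=\log((z_1+1)/u)$. Define $\phi_v(l;x)\in(0,1]$ as the integral of $e^{-L\Delta_v(l;x,g)}$ over the $n-1$ pairs at $v$. The measure is the product of the factors of $B_{x'}$ on these pairs, where $x'$ is $x$ with the label of $v$ set to $l$.

The next lemma shows that when one label has appreciable weight, the weights of the others are much smaller than its shortfall from one, up to a negligible term.

**Lemma 4.** *There is $c_1>0$ such that, for large $n$, the following holds for all $\hat g$, all balanced $x$, all $v$ and all $l\neq l'$. If $\phi_v(l;x)>e^{-c_1d}$, then*
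$$\phi_v(l';x)\le e^{-c_1d}\big(1-\phi_v(l;x)\big)+e^{-4Jd}.$$

*Proof.* Write $t=t_{ll'}$, $\phi=\phi_v(l;x)$ and $\phi'=\phi_v(l';x)$. Let $U$ and $U'$ be the sets of nodes other than $v$ with labels in $\mathcal C_{ll'}$ and $\mathcal C_{l'l}$. Both $\rho|U|$ and $\rho|U'|$ equal $(1+o(1))t$. Let $s,s'$ count the neighbours of $v$ in these sets in $\hat g$, and let $Y,Y'$ count them in $g$.

Under the label $l$, the pairs to $U$ are high and those to $U'$ are low. Under $l'$ the roles are reversed. To bound $\phi$ and $\phi'$ from above, we keep only the term of the deficiency that compares $l$ with $l'$, and integrate out all other pairs.

*Case 1: $s\le\eta t/2$.* Under $l$, the count $Y$ is stochastically dominated by $s+\mathrm{Bin}(|U|,\mu)$. So the deficiency is at least $\eta t/4$, except with probability $e^{-cd}$. Thus $\phi\le e^{-c_1d}$ for small $c_1$, and there is nothing to prove.

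*Case 2: $s>\eta t/2$ and $s'\ge1$.* Here $\phi'\le\kappa^{\eta t/2}$ and $1-\phi\ge1-\kappa$, which gives the claim.

*Case 3: $s'=0$.* Let $\pi$ be the law of $Y$ under $K_\mu(\cdot|\hat g)$. For $i\in\{b,u\}$, let $\pi_i$ and $\pi'_i$ be the laws $\mathrm{Bin}(|U|,\rho i)$ and $\mathrm{Bin}(|U'|,\rho i)$. The weight of $(Y,Y')=(y,y')$ is
$$\pi(y)\pi'_b(y')\ \text{ under } l,\qquad \pi(y)\frac{\pi_b(y)}{\pi_u(y)}\pi'_u(y')\ \text{ under } l'.$$
Put $y_0=\lfloor ut\rfloor$. The deficiency for $l$ is at least $\eta t$ when $Y=y_0$, and also when $Y=Y'$. Hence
$$\pi(y_0)+\sum_y\pi(y)\pi'_b(y)\le4(1-\phi). \tag{19}$$
For the other label,
$$\phi'\le\sum_y\pi(y)\frac{\pi_b(y)}{\pi_u(y)}\chi(y),\qquad \chi(y)=\sum_{y'}\pi'_u(y')\,e^{-L(\max\{y,ut\}+\eta t-y')_+}. \tag{20}$$

For $y\le z_1t$, set $z=\max\{y/t,u\}$ and $\theta=\log((z+\eta)/u)\in[0,L]$. Since $e^{-Lr_+}\le e^{-\theta r}$ for all real $r$,
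$$\chi(y)\le e^{-t\psi(z+\eta,u)+o(d)}\le e^{-t\psi(z,u)-t\psi_0+o(d)},\qquad\psi_0=\psi(u+\eta,u)>0. \tag{21}$$
The second step uses convexity of $\psi(\cdot,u)$ and $\psi(u,u)=0$. We split the sum in (20) into three ranges.

- *The range $y\le y_0$.* Consider $K_\mu(g|\hat g)/K_\mu(g|\varnothing)$, restricted to the pairs from $v$ to $U$. It is nondecreasing in $g$, and $\pi(y)/\pi_u(y)$ is its average over configurations with $y$ edges. So $\pi(y)/\pi_u(y)$ is nondecreasing in $y$. By (2), $\pi_u(y_0)=e^{o(d)}$. By (21), this range contributes at most $e^{-t\psi_0+o(d)}\pi(y_0)$.
- *The range $y_0<y\le z_1t$.* By (2) and (21), $\chi(y)\pi_b(y)/\pi_u(y)\le e^{-t\psi_0+o(d)}\pi'_b(y)$. This range contributes at most $e^{-t\psi_0+o(d)}\sum_y\pi(y)\pi'_b(y)$.
- *The range $y>z_1t$.* Here $\pi_b(y)/\pi_u(y)\le(b/u)^{z_1t}e^{2ut}\le e^{-4Jd}$, so this range contributes at most $e^{-4Jd}$.

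Adding the three bounds and applying (19) proves the lemma. ∎

To pass from one node to the whole graph, set
$$\tau=\min\Big\{\frac14,\frac{c_1}{8J}\Big\},\qquad \xi=\min\Big\{\frac{\tau c_1}4,J\Big\},\qquad c_2=\frac{be^{-L}}{2u},\qquad L'=\log\frac2{c_2^2},\qquad\zeta=\frac{\xi}{2(2L+L')}.$$
Then choose $0<\gamma<1/e$, smaller than every nonzero $|p_l-p_m|$, with $2u\gamma\le\xi/2$ and $ea\sqrt\gamma\le2\zeta$. Let $\mathcal H(x,x')$ be the set of pairs that are high under $x$ and low under $x'$. Call $(x,g)$ *good* if the following hold.

- **(G1)** The labelling $x$ is balanced.
- **(G2)** For every $x'$ with $|\mathcal H(x,x')|\ge c_0\gamma n^2/2$, the graph $g$ has at least $\frac{a+u}2\rho|\mathcal H(x,x')|$ edges in $\mathcal H(x,x')$.
- **(G3)** Every $T$ with $|T|\le\gamma n$ satisfies $e_g(T)\le\zeta d|T|$.

For $(X,G)$, condition (G2) fails with probability at most $k^ne^{-cdn}$, by a Chernoff bound. A set violating (G3) has size $s>2\zeta d$, so (G3) fails with probability at most
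$$\sum_{2\zeta d<s\le\gamma n}\binom ns\Big(\frac{eas}{2\zeta n}\Big)^{\zeta ds}\le\sum_{2\zeta d<s\le\gamma n}\Big(\frac sn\Big)^{(\zeta d/2-2)s}\le e^{-cd^2}.$$
Hence $(X,G)$ is good with probability $1-e^{-\omega(d)}$. Define
$$V_x=\sum_{g:\,(x,g)\text{ good}}B_x(g)\exp\Big(-L\sum_v\Delta_v(x_v;x,g)\Big).$$

**Lemma 5.** *For large $n$ and every $\hat g$, we have $\sum_xV_x\le|\Gamma|\exp(2kne^{-2Jd})+e^{-n}$.*

*Proof.* Let $x^0$ maximize $V_x$. We may assume $V_{x^0}>0$, so $x^0$ is balanced. Write $\phi_v(l)=\phi_v(l;x^0)$.

*Distant labellings.* Let $x$ be balanced, with $d_H(x,\sigma x^0)>\gamma n$ for all $\sigma\in\Gamma$. Comparing label frequencies shows that this also holds for $\sigma\in\Gamma'\setminus\Gamma$. By Lemma 1, we can name $x$ and $x^0$ as $x',x''$, in some order, so that $\mathcal H=\mathcal H(x',x'')$ has at least $c_0\gamma n^2/2$ elements.

If $\hat g$ has at least $\frac{a-u}4\rho|\mathcal H|$ edges in $\mathcal H$, then $B_{x''}$ has mass at most $\kappa^{cdn}$. Otherwise, under $B_{x'}$, condition (G2) requires at least $(u+\frac{a-u}4)\rho|\mathcal H|$ flips in $\mathcal H$, which has probability at most $e^{-cdn}$. In both cases $V_x=\min\{V_{x'},V_{x''}\}\le e^{-cdn}$. These labellings contribute at most $k^ne^{-cdn}\le e^{-n}$ in total.

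Since $V_{\sigma x}=V_x$ for $\sigma\in\Gamma$, it remains to bound the sum over $d_H(x,x^0)\le\gamma n$ by $\exp(2kne^{-2Jd})$.

*A bound at $x^0$.* We use Finner's inequality [19]. For a finite product measure, suppose that each $f_v\ge0$ depends on a set of coordinates $E_v$, and that every coordinate lies in exactly two of these sets. Then $\int\prod_vf_v\le\prod_v(\int f_v^2)^{1/2}$, where the integral of $f_v^2$ is over the coordinates $E_v$. Taking $f_v=e^{-L\Delta_v}\le1$ gives
$$V_{x^0}\le\prod_v\phi_v(x^0_v)^{1/2}. \tag{22}$$

*A bound near $x^0$.* Let $x$ differ from $x^0$ exactly on $T$, with $|T|\le\gamma n$. We claim that
$$V_x\le\prod_{v\in T}e^{\xi d}\phi_v(x_v). \tag{23}$$
Let $g^\circ$ be $g$ with the edges inside $T$ removed. For $v\in T$ we have $\Delta_v(x_v;x,g^\circ)=\Delta_v(x_v;x^0,g^\circ)$. Let $\phi_v^\circ$ be the $B_x$-integral of $e^{-L\Delta_v(x_v;x,g^\circ)}$ over the pairs joining $v$ to $T^c$. These sets of pairs are disjoint for different $v\in T$.

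In $V_x$, discard the penalties of the nodes outside $T$. Replacing $g$ by $g^\circ$ in the remaining penalties costs a factor of at most $e^{2Le_g(T)}$. By (G3), this factor is at most $e^{(2L+L')\zeta d|T|}e^{-L'e_g(T)}$. Integrating over all pairs gives
$$V_x\le e^{\xi d|T|/2}\,(e^{-L'}+2\mu)^{e_{\hat g}(T)}\prod_{v\in T}\phi_v^\circ\le e^{\xi d|T|/2}\,c_2^{2e_{\hat g}(T)}\prod_{v\in T}\phi_v^\circ .$$

In $\phi_v(x_v)$, keep only the configurations that agree with $\hat g$ on the pairs from $v$ to $T$. Each non-edge has weight at least $1-\mu$. Each edge has weight at least $b/(2u)$ and raises the deficiency by at most one. Hence
$$\prod_{v\in T}\phi_v(x_v)\ge(1-\mu)^{|T|^2}c_2^{2e_{\hat g}(T)}\prod_{v\in T}\phi_v^\circ.$$
Since $(1-\mu)^{-|T|}\le e^{2u\gamma d}\le e^{\xi d/2}$, (23) follows.

*Summation.* By maximality, $V_x\le V_{x^0}^\tau V_x^{1-\tau}$. Combining (22) and (23),
$$\sum_{x:\,d_H(x,x^0)\le\gamma n}V_x\le\prod_v\Pi_v,\qquad\Pi_v=\phi_v(x_v^0)^{\tau/2}\Big(1+e^{\xi d}\sum_{l\ne x^0_v}\phi_v(l)^{1-\tau}\Big).$$
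Write $\phi=\phi_v(x_v^0)$. If $\phi\le e^{-c_1d}$, then $\Pi_v\le ke^{(\xi-\tau c_1/2)d}\le1$.

Otherwise Lemma 4 applies. For $z\in[0,1]$, splitting at $z=e^{-4Jd}$ shows that $z^{1-\tau}\le e^{4\tau Jd}z+e^{-3Jd}$. So, for $l\neq x_v^0$,
$$e^{\xi d}\phi_v(l)^{1-\tau}\le e^{-c_1d/4}(1-\phi)+2e^{-2Jd}.$$
Using $\log\phi\le-(1-\phi)$, we conclude that, for large $d$,
$$\log\Pi_v\le-\Big(\frac\tau2-ke^{-c_1d/4}\Big)(1-\phi)+2ke^{-2Jd}\le2ke^{-2Jd}.$$
This proves the lemma. ∎

Let $f(x,g)=\exp(-L\sum_v\Delta_v(x_v;x,g))$ for good $(x,g)$, and let $f$ be $(ek)^{-n}$ times this expression otherwise. For $M\in\mathcal M_\mu$, put $\Xi=M(G)/(p(X)\tilde P_X(G))$. Since $M$ is a mixture over $\hat g$ and each $B_x$ has mass at most one,
$$\mathbb E[\Xi f(X,G)]\le\max_{\hat g}\sum_xV_x+e^{-n}.$$
By (10), $\mathcal E_n+\log|\Gamma|\le\max_M\mathbb E\log\Xi$. By Jensen's inequality, $\mathbb E\log\Xi\le\log\mathbb E[\Xi f]-\mathbb E\log f$. Lemma 5 and (18) now give
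$$\mathcal E_n\le2kne^{-2Jd}+Cne^{-(J-\eta\log(a/b))d}+ne^{-\omega(d)}.$$
As $\eta$ is arbitrary, $\mathcal E_n\le ne^{-(J-o(1))d}$.

**Achievability.** Choose $l,l'$ with $q_{ll'}=q$. On $\mathcal D=\mathcal C_{ll'}\cup\mathcal C_{l'l}$ take $z_m=\sqrt{ab}$. Condition (16) holds because $q_{ll'}=q_{l'l}$, so (17) gives
$$\mathcal E_n\ge ne^{-q(\sqrt a-\sqrt b)^2d-o(d)}. \tag{24}$$

For the second term in (9), we introduce a label $*$ that can stand in for either $l$ or $l'$. The mixture pays for this label once and gains from it in both communities. With $A'$ as in Lemma 2, set
$$A'_{*m}=\min\{A'_{lm},A'_{l'm}\},\qquad A'_{**}=u_n.$$
Fix $\eta>0$ and put $\epsilon=e^{-(q\psi(u,a)+\eta)d}$. Draw labels i.i.d. from $p$, and replace each label in $S$ by $*$ independently with probability $\epsilon/(1+\epsilon)$. Let $M\in\mathcal M_{\rho u_n}$ be the law of the graph generated from these labels with the extended matrix $\rho A'$.

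Define $Z$ using $\mathcal L=\{l,l'\}$, target $*$ and weights $\alpha_m=\epsilon/p_m$. If every community occurs outside $S$, the labellings $(\sigma x)^T$, for $\sigma\in\Gamma$ and $T\subseteq S_{\sigma x}$, are all distinct. In that case
$$\frac{M(g)}{p(x)P'_x(g)}\ge(1+\epsilon)^{-|S|}\sum_{\sigma\in\Gamma}Z(\sigma x,g).$$
For other $x$, the same bound holds with the right side divided by $|\Gamma|$. Moreover, $(\sigma X,G)$ has the same law as $(X,G)$. Concavity of the logarithm and Lemmas 2 and 3 thus give, for $v\in S$,
$$\mathcal E_n\ge|S|\big[(1-o(1))\,\mathbb E\lambda_v-\epsilon\big]-Ce^{-cn}. \tag{25}$$

Condition on $X_v=l$. Rows $l$ and $*$ differ exactly on $\mathcal C_{ll'}$, where the true edge probability is $\rho a$. Hence $\Lambda_{\{v\}}$ is the density of the change of measure that lowers these probabilities at $v$ to $\rho u_n$.

Under the new measure, $\log\Lambda_{\{v\}}$ is a sum of $n-1$ i.i.d. terms. The sum has mean $(q\psi(u,a)+o(1))d$ and variance $O(d)$. By Chebyshev's inequality, $\epsilon\Lambda_{\{v\}}/p_l\le d^{-2}$ with probability $1-o(1)$ under that measure. Therefore
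$$\mathbb E[\lambda_v\mid X_v=l]\ge(1-o(1))\,\epsilon/p_l.$$
The same argument applies to $l'$, so $\mathbb E\lambda_v\ge(2-o(1))\epsilon$. Then (25) gives $\mathcal E_n\ge(1-o(1))|S|\epsilon$. As $\eta$ is arbitrary,
$$\mathcal E_n\ge ne^{-q\psi(u,a)d-o(d)}.$$
Together with (24), this matches the converse and proves (9). ∎

## V. Conclusion and Future Work

Under the scaling assumption, we determined the rate-distortion function of the SBM up to $O(ne^{-cd})$ at every positive distortion where the conditional rate is positive. For $1\ll d\ll n$, we found the exact exponent of the remainder for ordered models with at least two classes and for regular two-level models. In the latter family, exact recoverability of the communities does not guarantee a vanishing remainder.

Several questions remain open. We have not determined the exponent for arbitrary matrices or for dense graphs, nor the behaviour at $J=1$ in Corollary 1. Our constants are not uniform as $u$ approaches a level at which classes merge. Finally, when $W$ has entries on both sides of $1/2$, there is a further range of distortions where the conditional rate is zero, and we have not treated that range.
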